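\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LK}{\mathcal{L}^{\mu}_{K}}
\newcommand{\LC}{\mathcal{L}^{\mu}_{CC}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Dia}{\diamondsuit}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\sem}[1]{\lVert #1\rVert}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\Strip}{\mathrm{Strip}}

\begin{document}

\title{Covariant-Contravariant Refinement Modal $\mu$-calculus\\
over the Modal Cube and Action Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
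\maketitle

\begin{abstract}
Covariant-contravariant refinement modal $\mu$-calculus (CCRML$^\mu$) extends the
modal $\mu$-calculus with quantifiers over refinements and simulations. Xing studied
it over the class of all Kripke models. This paper gives a sound and complete axiom
system, an effective translation into the $\mu$-calculus and a decision procedure
when each of finitely many actions has its own combination of seriality, reflexivity,
symmetry, transitivity and Euclideanness, and the quantifiers range over models with
the same properties. This covers K4, S4, and multi-agent S5 and KD45 with common
knowledge. The quantifiers are governed by one reduction schema, whose side condition
is a property of a finite automaton that can be checked in polynomial time. For
classes defined only by a partial order of inclusions between accessibility
relations, we obtain a dichotomy. If the actions above each action form a chain, the
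same results hold. Otherwise validity is $\Pi^1_1$-hard.
\end{abstract}

\section{Introduction}

A refinement quantifier asks whether the current model can be refined so that a given
formula becomes true. Fixed points allow that formula to describe unbounded behaviour,
such as liveness or common knowledge. Bozzelli et al.~\cite{RML} axiomatized
refinement modal logic and its single-agent fixed-point extension.
Covariant-contravariant refinement (CC-refinement), due to F\'abregas et
al.~\cite{FFP}, lets transitions be added for some actions and removed for others.
Xing~\cite{Xing} introduced the corresponding $\mu$-calculus CCRML$^\mu$, proposed an
axiom system for it, and argued for completeness and decidability by reduction to the
modal $\mu$-calculus. In both papers the completeness theorems concern the class of
all Kripke models.

In applications the accessibility relations are usually constrained, and a refinement
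has to respect the constraints. Knowledge uses equivalence relations, time uses
transitive relations, and a modal specification requires every must-transition to be
a may-transition. The reduction laws for arbitrary models then fail. For example, they
imply that a state with an $r$-successor can be refined so that all its successors
satisfy $r$. This is false at a $\neg r$-state if the refinement must be reflexive.

Several results are known in this direction. Hales, French and Davies~\cite{HFD}
axiomatized the contravariant quantifiers over multi-agent S5 and KD45, without fixed
points. The survey~\cite[Section 7.2]{TBA} lists axiomatization over transitive models
as open. Van Ditmarsch et al.~\cite{DFGK} treated simulation and refinement quantifiers
together, over all models and without fixed points. For the related bisimulation
quantifiers, elimination and axiomatization over all models are due to D'Agostino and
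Hollenberg~\cite{DH} and D'Agostino and Lenzi~\cite{DL}. French~\cite{French} proved
decidability of bisimulation quantifiers over many classes of models generated from
trees, which is the closest precursor of our decidability theorem. We know of no
earlier axiomatization of refinement quantifiers with fixed points over restricted
classes.

This paper extends the soundness, completeness and decidability results for
CCRML$^\mu$ to every multi-modal logic of the modal cube: each action may be required
to have any combination of the properties $\mathsf D,\mathsf T,\mathsf B,\mathsf
4,\mathsf 5$ (Theorems~\ref{thm:sound}, \ref{thm:complete} and~\ref{thm:dec}). The
system consists of Kozen's axioms, the usual frame axioms, replacement of equivalents
and one reduction schema. It has no side conditions about non-derivability, unlike the
system of~\cite{Xing}, and it avoids two schemata of~\cite{Xing} that are invalid as
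printed (Remark~\ref{rem:xing}). The main tool is a normal form whose liveness
conditions survive the closure of a tree under the frame conditions. In particular, we
axiomatize the transitive case in the language with fixed points. We do not give a
system within the fixed-point-free language.

We also allow inclusions $R_a\subseteq R_b$, specified by a partial order on actions.
When these are the only constraints, we determine exactly how far the results extend.
The logic is axiomatizable and decidable if the actions above each action form a
chain, and validity is $\Pi^1_1$-hard in every other case (Theorem~\ref{thm:dich}).

Section~\ref{sec:logic} defines the logic over a class of models.
Section~\ref{sec:ax} presents the axiom system and proves the positive results.
Section~\ref{sec:undec} proves the dichotomy, and Section~\ref{sec:disc} discusses
what remains open.

\section{CC-refinement modal $\mu$-calculus over a class of models}\label{sec:logic}

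Fix a finite set $A$ of actions and a countably infinite set $Atom$ of letters. A model
$M=\langle S^M,R^M,V^M\rangle$ has a non-empty set of states, a relation $R^M_a$ for
each $a\in A$, and a valuation. The symbols $\mathsf D,\mathsf T,\mathsf B,\mathsf
4,\mathsf 5$ stand for seriality, reflexivity, symmetry, transitivity and
Euclideanness.

\begin{definition}[Profile]
A \emph{profile} $\Pi$ consists of a partial order $\le$ on $A$ and a set
$\Lambda_a\subseteq\{\mathsf D,\mathsf T,\mathsf B,\mathsf 4,\mathsf 5\}$ for each
$a\in A$. Its class $\cC$ consists of the models in which every $R_a$ has the
properties in $\Lambda_a$, and $R_a\subseteq R_b$ whenever $a\le b$. The profile is
\emph{hierarchical} if
\begin{itemize}
\item[\textbf{(h1)}] $\{b: a\le b\}$ is a chain for every $a\in A$, and
\item[\textbf{(h2)}] $a\le b$ implies $\Lambda_a\subseteq\Lambda_b$.
\end{itemize}
It is \emph{tame} if, in addition,
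\begin{itemize}
\item[\textbf{(h3)}] every $a$ with $\mathsf B\in\Lambda_a$ or $\mathsf 5\in\Lambda_a$
is incomparable with all other actions.
\end{itemize}
\end{definition}

If $\le$ is equality, the profile is tame for every choice of the sets $\Lambda_a$.
These profiles give the multi-modal logics of the cube. The setting of~\cite{Xing} is
the one in which, moreover, all $\Lambda_a$ are empty.

For any model $M$, its \emph{closure} $\cl(M)$ is obtained by adding the fewest edges
needed to satisfy the inclusions and all required properties other than seriality. It
exists because these are Horn conditions.

\begin{definition}[CC-refinement \cite{FFP,Xing}]
Let $\sigma=(A_1,A_2,P)$, where $A_1,A_2\subseteq A$ are disjoint and $P\subseteq
Atom$ is finite. A relation $\cZ\subseteq S^M\times S^N$ is a
\emph{$\sigma$-refinement} if, whenever $s\cZ t$:
\begin{description}
\item[(atoms)] $s$ and $t$ agree on all letters outside $P$;
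\item[(forth)] if $a\notin A_2$ and $sR^M_as'$, then $s'\cZ t'$ for some $t'\in R_a^N(t)$;
\item[(back)] if $a\notin A_1$ and $tR^N_at'$, then $s'\cZ t'$ for some $s'\in R_a^M(s)$.
\end{description}
We write $M,s\succeq_\sigma N,t$ if some $\sigma$-refinement links $s$ to $t$.
\end{definition}

\begin{definition}[Language $\LC$]
Formulas are given by
\[
\varphi::=\bot\mid r\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_a\varphi\mid
\exists_\sigma\varphi\mid\mu q.\varphi ,
\]
where $r,q\in Atom$ and, in $\mu q.\varphi$, all free occurrences of $q$ in $\varphi$
are positive. Only $\mu$ counts as a binder. The formulas without quantifiers
$\exists_\sigma$ form $\LK$.
\end{definition}

The other connectives, $\Dia_a$ and $\forall_\sigma$ are the usual abbreviations, and
$\nu q.\varphi\triangleq\neg\mu q.\neg\varphi[\neg q/q]$. The language of~\cite{Xing}
is the fragment with $P=\emptyset$ and $A_1,A_2\neq\emptyset$. Taking
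$A_1=A_2=\emptyset$ gives bisimulation quantifiers.

For $M\in\cC$ the Boolean and modal clauses of the semantics are standard, and
\[
\begin{array}{lll}
M,s\models\exists_\sigma\varphi&\text{iff}&M,s\succeq_\sigma N,t\text{ and }
N,t\models\varphi\text{ for some }N\in\cC\text{ and }t\in S^N,\\[2pt]
M,s\models\mu q.\varphi&\text{iff}&s\in\bigcap\{W\subseteq S^M:
\sem{\varphi}^{M[q\mapsto W]}\subseteq W\}.
\end{array}
\]
Here $\sem\varphi^M$ is the set of states satisfying $\varphi$, and $M[q\mapsto W]$
interprets $q$ as $W$. We write $\models\varphi$ for validity in $\cC$. Formulas of
$\LK$ can also be evaluated in models outside $\cC$.

\section{Axiom system}\label{sec:ax}

Throughout this section $\Pi$ is a fixed hierarchical profile. Tameness is assumed only
where stated. Our normal forms are disjunctive modal transition systems~\cite{LX}
equipped with a fairness condition. They take over the role that the disjunctive
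formulas of Janin and Walukiewicz~\cite{JW95} have in~\cite{RML,DL,Xing}.

\begin{definition}[Specification]
A \emph{specification} $\cS$ consists of:
\begin{itemize}
\item a finite set $Q$ of states and a set $I\subseteq Q$ of initial states;
\item a finite set $J$ of \emph{demands}, each $j\in J$ having an action $\act(j)\in A$;
\item for each $x\in Q$, a consistent conjunction $\alpha_x$ of literals and a set
$J_x\subseteq J$;
\item a set $E$ of \emph{steps} $(x,\ell,y)$, where $x,y\in Q$ and the \emph{label}
$\ell$ lies in $A\cup J_x$;
\item a complete deterministic parity automaton $\cD$ on infinite words over $E$.
\end{itemize}
For $a\in A$ we put $\act(a)\triangleq a$.
\end{definition}

Let $\sigma=(A_1,A_2,P)$. For a label $\ell$, let $\ell^\sigma$ be the least action
$b\ge\act(\ell)$ with $b\notin A_1$. By \textbf{(h1)}, this is defined unless all
actions $b\ge\act(\ell)$ belong to $A_1$.

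\begin{definition}[$\sigma$-game]
The \emph{$\sigma$-game} of $\cS$ on $M$ is played by Eve and Adam on positions
$(s,x)\in(S^M\cup\{*\})\times Q$. If $s\ne*$, then $s$ must satisfy the conjunction
$\alpha_x^P$ of those literals of $\alpha_x$ whose letter is outside $P$; otherwise Eve
loses. A round starts in one of two ways, at Adam's choice.
\begin{itemize}
\item If $s\neq*$, Adam may choose a label $\ell\in A-A_2$ and a state $t\in R^M_\ell(s)$.
\item Adam may choose a label $\ell\in J_x$. If $s\ne*$ and $\ell^\sigma$ is defined,
Eve chooses $t\in R^M_{\ell^\sigma}(s)$. Otherwise $t=*$.
\end{itemize}
Eve then chooses a step $(x,\ell,y)$, and play continues from $(t,y)$. A player who
cannot move loses. Eve wins an infinite play if $\cD$ accepts its sequence of steps.
\end{definition}

The symbol $*$ stands for a part of the refinement that has no counterpart in $M$. It
removes the need for consistency side conditions, as the origin modality does
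in~\cite{DFGK}. For $\sigma=(\emptyset,\emptyset,\emptyset)$ we speak of the
\emph{plain game}. A plain play that starts in $M$ never reaches $*$.

The game is described by a formula. For each $x\in Q$ and each state $d$ of $\cD$, take
fresh variables $z_{x,d}$ and $z^*_{x,d}$, both with the priority of $d$. Let
$Z_{x,d}(\ell)$ be the disjunction of the variables $z_{y,d\cdot e}$ over all steps
$e=(x,\ell,y)$, where $d\cdot e$ is the next state of $\cD$. Define $Z^*_{x,d}(\ell)$
in the same way from the starred variables. Consider the equations
\begin{align*}
z_{x,d}&=\alpha_x^P\wedge\bigwedge_{a\in A-A_2}\Box_aZ_{x,d}(a)\wedge
\bigwedge_{\substack{j\in J_x\\ j^\sigma\text{ defined}}}\Dia_{j^\sigma}Z_{x,d}(j)\wedge
\bigwedge_{\substack{j\in J_x\\ j^\sigma\text{ undefined}}}Z^*_{x,d}(j),\\
z^*_{x,d}&=\bigwedge_{j\in J_x}Z^*_{x,d}(j).
\end{align*}
Solve them by the standard elimination of variables, using $\mu$ for odd and $\nu$ for
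even priorities, with higher priorities outermost~\cite{AN}. Let
$\delta_\sigma(\cS)\in\LK$ be the disjunction of the solutions for $z_{x,d_0}$, where
$x\in I$ and $d_0$ is the initial state of $\cD$. By the game semantics of the
$\mu$-calculus, $M,s\models\delta_\sigma(\cS)$ iff Eve wins the $\sigma$-game from
$(s,x)$ for some $x\in I$. For the plain game we write $\delta(\cS)$.

An \emph{$\cS$-tree} is a rooted tree $T$ whose nodes $u$ carry states $x_u\in Q$, with
an initial state at the root, and in which every edge $(u,v)$ carries a label $\ell$
such that $(x_u,\ell,x_v)\in E$. We regard this edge as an $\act(\ell)$-edge. The tree
is \emph{fair} if $\cD$ accepts the sequence of steps on every infinite branch. Its
\emph{closure graph} consists of the labelled edges of $T$ together with an edge
labelled $a$ for every pair in $R_a^{\cl(T)}$ and every $a\in A$.

\begin{definition}[Closed specification]
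$\cS$ is \emph{closed} if
\begin{itemize}
\item[\textbf{(c1)}] whenever $\mathsf D\in\Lambda_a$, every $J_x$ contains a demand
with action $a$;
\item[\textbf{(c2)}] in the closure graph of every fair $\cS$-tree, each edge $(u,v)$
with label $\ell$ gives a step $(x_u,\ell,x_v)\in E$, and $\cD$ accepts every infinite
path from the root.
\end{itemize}
\end{definition}

For example, suppose that $\cD$ accepts all words. Then \textbf{(c2)} holds if the steps
with labels in $A$ form a frame satisfying $\Pi$, and $(x,j,y)\in E$ implies
$(x,\act(j),y)\in E$. In general \textbf{(c2)} also says that the edges forced by the
frame conditions create no unfair paths.

The system is given in Table~\ref{tab}, and $\vdash$ denotes derivability in it.

\begin{table}[ht]
\caption{Axiom system of CCRML$^\mu$ for the profile $\Pi$}\label{tab}
\rule{\textwidth}{0.5pt}

\noindent\textbf{Axiom schemata}\quad ($\varphi,\psi\in\LC$ and $\beta,\gamma\in\LK$)
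\[
\begin{array}{lll}
\textbf{Prop}&\text{instances of propositional tautologies}\\
\textbf{K}&\Box_a(\varphi\to\psi)\to(\Box_a\varphi\to\Box_a\psi)\\
\textbf{D}&\Dia_a\top&\text{if }\mathsf D\in\Lambda_a\\
\textbf{T}&\Box_a\varphi\to\varphi&\text{if }\mathsf T\in\Lambda_a\\
\textbf{B}&\varphi\to\Box_a\Dia_a\varphi&\text{if }\mathsf B\in\Lambda_a\\
\textbf{4}&\Box_a\varphi\to\Box_a\Box_a\varphi&\text{if }\mathsf 4\in\Lambda_a\\
\textbf{5}&\Dia_a\varphi\to\Box_a\Dia_a\varphi&\text{if }\mathsf 5\in\Lambda_a\\
\textbf{Inc}&\Box_b\varphi\to\Box_a\varphi&\text{if }a\le b\\
\textbf{F1}&\beta[\mu q.\beta/q]\to\mu q.\beta\\
\textbf{Red}&\exists_\sigma\delta(\cS)\leftrightarrow\delta_\sigma(\cS)&
\text{if }\cS\text{ is closed}
\end{array}
\]
\noindent\textbf{Rules}\quad ($O$ is $\exists_\sigma$ or $\mu q$, and the conclusion
must be well formed)
\[
\textbf{MP}\ \frac{\varphi\to\psi\quad\varphi}{\psi}\qquad
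\textbf{NK}\ \frac{\varphi}{\Box_a\varphi}\qquad
\textbf{F2}\ \frac{\beta[\gamma/q]\to\gamma}{\mu q.\beta\to\gamma}\qquad
\textbf{RE}\ \frac{\varphi\leftrightarrow\psi}{O\varphi\leftrightarrow O\psi}
\]
\rule{\textwidth}{0.5pt}
\end{table}

\begin{remark}\label{rem:xing}
Some restrictions of this kind are needed even over all models. Write $\exists$ for the
quantifier with $\sigma=(\{a_1\},\{a_2\},\emptyset)$, and $\Box$, $\Dia$ for the
modalities of $a_2$.

In~\cite{Xing}, \textbf{F1} is stated for all formulas. Let $\theta=\mu
q.(\Box\bot\vee\exists q)$. Since $\exists q$ is equivalent to $q$, the formula $\theta$
is equivalent to $\Box\bot$. Hence $\exists\theta$ is valid, and the instance
$(\Box\bot\vee\exists\theta)\to\theta$ fails at every state with an $a_2$-successor.

The schema $\exists\nu q.\beta\leftrightarrow\nu q.\exists\beta$ is stated there for
all $\beta\in\LK$, although its proof assumes a disjunctive formula. For $\beta=\Dia
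q\wedge\Box\Box\bot$, the left side is unsatisfiable and the right side holds at a
single state with an $a_2$-loop.
\end{remark}

\subsection{Technical preliminary}

We first describe the closure by regular languages, as in the study of regular grammar
logics~\cite{DN}. A \emph{walk} may follow an $a$-edge forwards, reading $a$, or
backwards, reading $\bar a$. If a walk reads $w$, its reverse reads a word denoted by
$\bar w$. For $b\in A$ put $F=\{a:a\le b\}$, $\bar F=\{\bar a:a\le b\}$ and
$\Sigma=F\cup\bar F$, and define $L_b$ as follows.
\[
\begin{array}{l|l@{\qquad\qquad}l|l}
\Lambda_b-\{\mathsf D\}&L_b&\Lambda_b-\{\mathsf D\}&L_b\\\hline
\emptyset&F&\mathsf{T4}&F^*\\
\mathsf T&\{\varepsilon\}\cup F&\mathsf 5&F\cup\bar F\Sigma^*F\\
\mathsf B&\Sigma&\mathsf{45}&\Sigma^*F\\
\mathsf{TB}&\{\varepsilon\}\cup\Sigma&\mathsf{B4},\ \mathsf{B5},\ \mathsf{B45}&\Sigma^+\\
\mathsf 4&F^+&\text{all other cases}&\Sigma^*
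\end{array}
\]
The \emph{quotients} of $L_b$ are the finitely many languages $w^{-1}L_b=\{w':ww'\in
L_b\}$.

\begin{lemma}\label{lem:walk}
\textup{(1)} $R_b^{\cl(M)}$ consists of the pairs joined by a walk in $M$ that reads a
word of $L_b$.

\textup{(2)} If $Y$ is a quotient of $L_b$ and $w\in L_a$, then $a^{-1}Y\subseteq
w^{-1}Y$ and $\bar a^{-1}Y\subseteq\bar w^{-1}Y$.
\end{lemma}
\begin{proof}
(1) Each entry describes the closure of $\bigcup_{a\le b}R_a$ under the listed
properties. For the entries $\mathsf 5$ and $\mathsf{45}$, recall that in a Euclidean
relation any two states that have predecessors and lie in the same connected component
are related. If the relation is also transitive, every state of the component is
related to all such states. By \textbf{(h2)} and the table, $a\le b$ implies
$L_a\subseteq L_b$. So the relations described also satisfy the inclusions.

(2) The letters $a,\bar a$ occur in words of $L_b$ only if $a\le b$, and then $w\in
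L_b$. Each language in the table is closed under replacing a letter of $F$ by one of its
own words $w$, and under replacing a letter of $\bar F$ by $\bar w$.
\end{proof}

\begin{proposition}\label{prop:poly}
Whether $\cS$ is closed can be decided in time polynomial in the size of $\cS$.
\end{proposition}
\begin{proof}
Only \textbf{(c2)} needs an argument. It fails iff the closure graph of some fair tree
has a path from the root that either ends in an edge giving no step, or is infinite and
rejected by $\cD$. Expand the edges of such a path into walks in the tree, using
Lemma~\ref{lem:walk}. We may assume that each downward move enters a node not visited
before and that the tree has no further nodes. Indeed, making a new copy of the child at
each downward move preserves the labels, and every branch of the new tree is a copy of a
branch of the old one.

Such walks are the runs of a pushdown system of polynomial size. Its stack holds the
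branch to the current node, with the states of $\cD$ along this branch. Its control
holds the state of $\cD$ along the path. While an edge labelled $a$ is being traced, the
control also holds the state at its source and the current quotient of $L_a$. A finite
violation is thus a matter of reachability.

The tree generated by an infinite run has at most one infinite branch, formed by the
symbols that are never popped. Let the system guess at each push whether the symbol is
\emph{permanent}. The root is permanent. A permanent symbol may be pushed only onto
another permanent symbol and may not be popped. The guesses are correct iff a permanent
symbol is on top infinitely often. We also require that infinitely many edges of the
path are completed, that the path is rejected, and that the permanent branch is finite
or accepted. After guessing the highest recurring priorities on the path and on the
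branch, these become a bounded number of B\"uchi conditions. Reachability and emptiness
for B\"uchi pushdown systems are decidable in polynomial time~\cite{BEM}.
\end{proof}

The next proposition provides the normal form. Recording at each state the loops that
return to it is the annotation technique of Vardi~\cite{Vardi}. We use it to obtain one
fairness condition that serves both for a tree and for its closure.

\begin{proposition}[Normal form]\label{prop:nf}
For every $\varphi\in\LK$ one can compute a closed specification $\cS$ such that
$\models\varphi\leftrightarrow\delta(\cS)$ and every literal of $\cS$ occurs in the
negation normal form of $\varphi$.
\end{proposition}
\begin{proof}
Let $\varphi$ be in negation normal form, with its bound variables distinct from each
other and from its free letters. Literals are formed from free letters only. We use the
usual evaluation game~\cite{GTW} on pairs $(s,\psi)$, where $\psi$ is a subformula. Its
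priority function $\Omega$ may be taken to be $0$ except on bound variables. Call an
infinite sequence of priorities \emph{bad} if its highest recurring member is odd. Eve
loses an infinite play exactly when it is bad. We have $M,s\models\varphi$ iff she wins
from $(s,\varphi)$, and then she has a positional winning strategy.

\medskip\noindent\emph{Threads and moves.}
A \emph{thread} is a subformula of $\varphi$, or a pair $(\Box_b\psi,Y)$ where
$\Box_b\psi$ is a subformula and $Y$ is a quotient of $L_b$. Pairs have priority $0$. The
\emph{local moves} are the moves of the evaluation game from conjunctions, disjunctions,
fixed-point formulas and bound variables, together with
\begin{gather*}
\Box_b\psi\to(\Box_b\psi,L_b),\qquad
(\Box_b\psi,Y)\to(\Box_b\psi,Y')\ \text{ if }Y'\subseteq Y,\\
(\Box_b\psi,Y)\to\psi\ \text{ if }\varepsilon\in Y.
\end{gather*}
The demands are the subformulas $\Dia_a\psi$, and a symbol $j_a$ for each $a$ with
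$\mathsf D\in\Lambda_a$; in both cases the action is $a$. A label $\ell$ with action $a$
has, for all pairs, the \emph{forward moves} $(\Box_b\psi,Y)\to(\Box_b\psi,a^{-1}Y)$ and
the \emph{backward moves} $(\Box_b\psi,Y)\to(\Box_b\psi,\bar a^{-1}Y)$. The label
$\Dia_a\psi$ has the additional forward move $\Dia_a\psi\to\psi$.

We identify a move $\theta\to\theta'$ with the triple $(\theta,\Omega(\theta),\theta')$.
The composite of $(\theta,m,\theta')$ and $(\theta',m',\theta'')$ is
$(\theta,\max(m,m'),\theta'')$. Composition of sets of triples is written with a
semicolon. Let $\mathit{Fw}_\ell$ and $\mathit{Bw}_\ell$ be the sets of forward and
backward moves of $\ell$.

\medskip\noindent\emph{The specification.}
A state $x$ consists of a set $H_x$ of threads and a set $G_x\subseteq
H_x\times\{0,\dots,\max\Omega\}\times H_x$ such that:
\begin{itemize}
\item $\bot\notin H_x$ and the literals in $H_x$ are consistent;
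\item for each $\theta\in H_x$, the set $G_x$ contains $(\theta,0,\theta)$ and all local
moves from $\theta$, except that for a disjunction only one local move is required;
\item $G_x;G_x\subseteq G_x$, and $G_x$ contains no triple $(\theta,m,\theta)$ with $m$ odd.
\end{itemize}
The state is initial if $\varphi\in H_x$. Let $\alpha_x$ be the conjunction of the
literals in $H_x$. Let $J_x$ consist of the diamond formulas in $H_x$ and all symbols
$j_a$. For $\ell\in A\cup J_x$, the triple $(x,\ell,y)$ is a step if all forward moves of
$\ell$ from $H_x$ end in $H_y$, all backward moves of $\ell$ from $H_y$ end in $H_x$, and
\begin{equation}\label{eq:step}
\begin{aligned}
&\text{every triple of }\mathit{Fw}_\ell;G_y;\mathit{Bw}_\ell\text{ starting in }H_x
\text{ belongs to }G_x,\\
&\text{every triple of }\mathit{Bw}_\ell;G_x;\mathit{Fw}_\ell\text{ starting in }H_y
\text{ belongs to }G_y.
\end{aligned}
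\end{equation}
A \emph{trace} on a sequence of steps $(x_0,\ell_0,x_1)(x_1,\ell_1,x_2)\cdots$ is an
infinite sequence of triples with matching ends, taken in turn from
$G_{x_0},\mathit{Fw}_{\ell_0},G_{x_1},\mathit{Fw}_{\ell_1},\dots$. A nondeterministic
parity automaton can guess a bad trace. By determinization and
complementation~\cite{GTW} we obtain an automaton $\cD$ that accepts such a sequence iff
it has no bad trace.

\medskip\noindent\textbf{Claim 1.} $\cS$ is closed.

\smallskip
Condition \textbf{(c1)} holds by construction. Let $T$ be a fair $\cS$-tree. Its
\emph{thread graph} has the vertices $(u,\theta)$ with $\theta\in H_{x_u}$. Its edges are
given by the triples of $G_{x_u}$ at each node $u$, by forward moves down each edge of
$T$, and by backward moves up each edge of $T$. It has three properties.

\textbf{(a)} \emph{A path from $(u,\theta)$ to $(u,\theta')$ with highest priority $m$
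gives $(\theta,m,\theta')\in G_{x_u}$.} We use induction on the length. Paths of length
at most one are immediate. If the path visits $u$ in between, split it there and
compose. Otherwise it leaves $u$ across one edge of $T$ and, as $T$ is a tree, returns
across the same edge. Apply the induction hypothesis to the middle part and
use~\eqref{eq:step}.

\textbf{(b)} \emph{Let $(u,v)\in R_a^{\cl(T)}$. For each forward move $\theta\to\theta'$
of the label $a$ with $\theta\in H_{x_u}$, there is a path of priority $0$ from
$(u,\theta)$ to $(v,\theta')$. The same holds for backward moves, from $v$ to $u$.} Take
a walk from $u$ to $v$ reading $w\in L_a$. It carries $(\Box_b\psi,Y)$ to
$(\Box_b\psi,w^{-1}Y)$. By Lemma~\ref{lem:walk}(2), a local move then leads to
$(\Box_b\psi,a^{-1}Y)$. For backward moves use the reverse walk.

\textbf{(c)} \emph{No infinite path starting at the root is bad.} Suppose that such a
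path is bad. If it visits some node infinitely often, then it visits some vertex
$(u,\theta)$ infinitely often. By \textbf{(a)} we get $(\theta,m,\theta)\in G_{x_u}$ with
$m$ odd, which is excluded. So each node is visited finitely often. After its last visit
to the root $u_0$, the path moves to a child $u_1$ and stays in the subtree of $u_1$.
After its last visit to $u_1$ it moves to a child $u_2$, and so on. By \textbf{(a)}, the
part between these moves into and out of $u_n$ contracts to a triple of $G_{x_{u_n}}$.
This gives a bad trace on the branch $u_0u_1\cdots$, contradicting fairness.

By \textbf{(a)} and \textbf{(b)}, each pair $(u,v)\in R_a^{\cl(T)}$ gives a step
$(x_u,a,x_v)$. By \textbf{(b)}, a bad trace on a path of the closure graph from the root
would expand to a bad path in the thread graph. This contradicts \textbf{(c)}. Hence
\textbf{(c2)} holds.

\medskip\noindent\textbf{Claim 2.} $\models\delta(\cS)\to\varphi$.

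\smallskip
Suppose Eve wins the plain game from $(s,x_0)$ with $\varphi\in H_{x_0}$. While playing
the evaluation game she maintains a play of the plain game that follows her winning
strategy. If the two positions are $(t,\psi)$ and $(t,x)$, the invariant is $\psi\in
H_x$.

At a disjunction she chooses a move in $G_x$. At $\Dia_a\chi$ she lets Adam raise this
demand in the plain game, and takes the successor given by her strategy. If Adam moves
from $\Box_a\chi$ to a successor, she lets him make that move in the plain game and
obtains a step $(x,a,y)$. Since $a\in L_a$, the moves
\[
\Box_a\chi\to(\Box_a\chi,L_a)\to(\Box_a\chi,a^{-1}L_a)\to\chi
\]
show that $\chi\in H_y$.

The play never reaches $\bot$ or a false literal. If it has infinitely many modal moves,
it contracts to a trace on an accepted sequence of steps, so it is not bad. If it is
infinite but has finitely many modal moves, it eventually uses only triples of one set
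$G_x$. It is then not bad because $G_x$ has no odd loop.

\medskip\noindent\textbf{Claim 3.} $\models\varphi\to\delta(\cS)$.

\smallskip
Let $M\in\cC$, and let $f$ be a positional winning strategy from $(s,\varphi)$. Form a
graph on pairs (state of $M$, thread) with the following edges:
\begin{itemize}
\item the local moves at each state, keeping only the choice of $f$ at a disjunction;
\item the forward moves of $a$ along each $a$-edge, and its backward moves against it;
\item the move chosen by $f$ at each diamond.
\end{itemize}
Keep only the vertices reachable from $(s,\varphi)$.

Consider a segment that leads from $(t,\Box_b\psi)$ through pair threads to $(t',\psi)$.
If the walk made so far reads $w$, the current quotient is contained in $w^{-1}L_b$.
Hence the whole walk reads a word of $L_b$, and $tR^M_bt'$ because $M=\cl(M)$.
Contracting these segments turns paths into plays that follow $f$. So no vertex carries
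$\bot$ or a false literal. No infinite path is bad either, since it contracts to such a
play or eventually stays among pair threads, where all priorities are $0$.

For $t\in S^M$ define $x_t$ as follows. The set $H_{x_t}$ consists of the threads at
vertices over $t$. The set $G_{x_t}$ consists of the triples $(\theta,m,\theta')$ for
which some path from $(t,\theta)$ to $(t,\theta')$ has highest priority $m$, the empty
path having priority $0$. By the previous paragraph $x_t$ is a state, and $x_s$ is
initial. Every $a$-edge $(t,t')$ gives a step $(x_t,a,x_{t'})$, and also a step
$(x_t,j_a,x_{t'})$ if $j_a$ exists. For $\Dia_a\psi\in H_{x_t}$, the successor $t'$
chosen by $f$ gives a step $(x_t,\Dia_a\psi,x_{t'})$.

Eve plays these steps from $(s,x_s)$, using seriality to answer $j_a$. Every trace on the
resulting play expands to a path in our graph, so it is not bad. Thus
$M,s\models\delta(\cS)$.
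\end{proof}

\subsection{Soundness}

We prove the two directions of \textbf{Red}. The second part of each lemma will be used
for decidability. Note that the game from $(*,x)$ depends neither on $M$ nor on $\sigma$.

\begin{lemma}\label{lem:down}
For every specification $\cS$, we have
$\models\exists_\sigma\delta(\cS)\to\delta_\sigma(\cS)$. If $\delta(\cS)$ is satisfiable
in $\cC$, then Eve wins from $(*,x)$ for some $x\in I$.
\end{lemma}
\begin{proof}
Let $\cZ$ witness $M,s\succeq_\sigma N,t$, where $N\in\cC$, and suppose Eve wins the plain
game on $N$ from $(t,x)$. In the $\sigma$-game from $(s,x)$ she copies the steps of an
auxiliary play on $N$ that follows her strategy. Until $*$ is reached, she keeps the two
current states related by $\cZ$. The tests on literals then succeed by \textbf{(atoms)}.

A move of Adam along $a\notin A_2$ is transferred to $N$ by \textbf{(forth)}. For a demand
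$j$, her strategy gives an $\act(j)$-successor in $N$. If the current state is not $*$ and
$j^\sigma$ is defined, this is also a $j^\sigma$-successor, and \textbf{(back)} supplies
her move in $M$. Otherwise only the step has to be copied. Both plays have the same
steps, so she wins. Starting at $(*,x)$, the same strategy proves the second assertion.
\end{proof}

\begin{lemma}\label{lem:up}
Let $\cS$ be closed. Then $\models\delta_\sigma(\cS)\to\exists_\sigma\delta(\cS)$. If Eve
wins from $(*,x)$ for some $x\in I$, then $\delta(\cS)$ is satisfiable in $\cC$.
\end{lemma}
\begin{proof}
Let $M\in\cC$, and fix a winning strategy in the $\sigma$-game from $(s,x)$, where $x\in
I$ and $s\in S^M\cup\{*\}$. The finite plays that follow this strategy form a tree $T$
with one edge for each round. Write $(p(u),x_u)$ for the last position of $u$. With the
labels chosen in the rounds, $T$ is a fair $\cS$-tree.

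If $p(u)\ne*$, give the letters outside $P$ the same values at $u$ as at $p(u)$. Choose
all remaining values so that $\alpha_{x_u}$ holds at $u$. This is possible because
$\alpha_{x_u}$ is consistent and Eve passes all tests. Let $N\triangleq\cl(T)$. By
\textbf{(c1)} the required relations are serial, so $N\in\cC$.

In the plain game on $N$, Eve keeps to positions $(u,x_u)$. She answers a demand $j$ by
moving to the child of $u$ with label $j$. She answers Adam's move to $v\in R_a^N(u)$ with
$(x_u,a,x_v)$. Every play follows a path of the closure graph, so by \textbf{(c2)} her
answers are legal and she wins. Hence the root satisfies $\delta(\cS)$. This proves the
second assertion.

For the first assertion let $s\neq*$. We show that
$\cZ\triangleq\{(p(u),u):p(u)\ne*\}$ is a $\sigma$-refinement. Conditions
\textbf{(atoms)} and \textbf{(forth)} hold by the construction of $T$. For
\textbf{(back)}, define relations $R'_a$ on $T$. If $a^\sigma$ is undefined, let $R'_a$
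contain all pairs. Otherwise let
\[
uR'_av\quad\text{iff}\quad p(u)=p(v)=*\ \text{ or }\ (p(u),p(v))\in R^M_{a^\sigma}.
\]
By the rules of the game, $R'_a$ contains all $a$-edges of $T$. If $a^\sigma$ is defined,
then $R^M_{a^\sigma}$ has the properties in $\Lambda_a$ by \textbf{(h2)}. So in both cases
$R'_a$ has the properties in $\Lambda_a-\{\mathsf D\}$. If $a\le b$ and $b^\sigma$ is
defined, then $a^\sigma$ is defined and $a^\sigma\le b^\sigma$. Thus $a\le b$ always
implies $R'_a\subseteq R'_b$. By minimality of the closure, $R_a^N\subseteq R'_a$ for all
$a$. For $a\notin A_1$ we have $a^\sigma=a$, and this inclusion gives \textbf{(back)}.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
For every hierarchical profile and every $\varphi\in\LC$, $\vdash\varphi$ implies
$\models\varphi$.
\end{theorem}
\begin{proof}
\textbf{Red} is valid by Lemmas~\ref{lem:down} and~\ref{lem:up}. \textbf{RE} preserves
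validity because the quantifiers range over $\cC$ and $\cC$ is closed under changes of
valuation. The other cases are standard, since \textbf{F1} and \textbf{F2} involve only
formulas of $\LK$.
\end{proof}

\subsection{Completeness}

To use Proposition~\ref{prop:nf} in derivations, we need all valid formulas of $\LK$ to be
derivable. We prove this auxiliary fact first, by reduction to the case of arbitrary
models. Until the end of Proposition~\ref{prop:base}, the profile is tame.

For a state $s$ of a model $M$, the \emph{$\omega$-expansion} $T_s$ is the tree of
sequences $s(a_1,n_1,s_1)\cdots(a_k,n_k,s_k)$ with $sR_{a_1}s_1\cdots R_{a_k}s_k$ and
$n_i\in\mathbb N$. A node $u$ has the valuation of its last state $p(u)$. We use the
following known results, where MSO is monadic second-order logic.
\begin{description}
\item[(K1)] A formula of $\LK$ that is true in all finite models is true in all
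models~\cite{Kozen88}. It is then derivable from \textbf{Prop}, \textbf{K} and \textbf{F1}
by \textbf{MP}, \textbf{NK} and \textbf{F2}~\cite{Wal}.
\item[(K2)] For each MSO sentence about rooted trees, there is a formula of $\LK$ that
holds at $(M,s)$ exactly when $T_s$ satisfies the sentence~\cite{JW96}.
\item[(K3)] Let a tree be partitioned into rooted subtrees, called parts, so that every
edge between two parts joins their roots. Replace any parts not containing the node $v$
by rooted trees that satisfy the same MSO sentences of quantifier rank $k$. Then the truth
of MSO formulas $\Phi(v)$ of rank $k$ is unchanged. This is the usual composition
property: one plays the Ehrenfeucht--Fra\"iss\'e game separately in each part.
\end{description}

A \emph{frame formula} is a substitution instance, in $\LK$, of a basic modal formula that
is valid in $\cC$. Frame formulas are closed under substitution. They are derivable by
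Sahlqvist's completeness theorem~\cite{BRV}. We say that a statement about $M$ holds
\emph{eventually} if there is a finite set $\Gamma$ of frame formulas such that it holds
for every finite model $M$ in which $\Gamma$ is true at all states. Such a model need not
belong to $\cC$. Let $U(M)$ be the disjoint union of the models $\cl(T_s)$ for $s\in S^M$.
The map $p$ from $U(M)$ to $M$ is onto.

\begin{lemma}\label{lem:local}
For each $\varphi\in\LK$ there is $\varphi^\circ\in\LK$ such that eventually
$\sem\varphi^{U(M)}=p^{-1}\sem{\varphi^\circ}^M$.
\end{lemma}
\begin{proof}
Consider only the letters free in $\varphi$. By Lemma~\ref{lem:walk} there is an MSO
formula $\Phi(v)$ which says, in a tree $T$, that $\cl(T),v\models\varphi$. Let $k$ be its
rank. Obtain $\varphi^\circ$ by applying \textbf{(K2)} to the sentence saying that $\Phi$
holds at the root.

The \emph{type} of a rooted tree is its MSO theory of rank $k$. There are finitely many
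types. Let $\tau(s)$ be the type of $T_s$. Let $\tau_a(s)$ be the type of the tree obtained
from $T_s$ by deleting the $a$-children of the root with their subtrees. By \textbf{(K2)},
for each type $\tau$ the conditions $\tau(s)=\tau$ and $\tau_a(s)=\tau$ are defined by
formulas of $\LK$. For each of these finitely many formulas $\chi$ and each action $a$, put
into $\Gamma$ the frame formula
\begin{align}
\chi&\to\Box_a\Dia_a\chi&&\text{if }\bar a\in L_a,\label{eq:sym}\\
\Dia_a\chi\vee\Dia_a\Dia_a\chi\vee\Dia_a\Dia_a\Dia_a\chi&\to\Box_a\Dia_a\chi
&&\text{if }\mathsf 5\in\Lambda_a.\label{eq:euc}
\end{align}

Let $\Gamma$ be true throughout $M$. Let $u$ be an $a$-child of the root of $T_s$, let
$T'\cong T_{p(u)}$ be its subtree, and let $v\in T'$. We show that
\begin{equation}\label{eq:one}
T_s\models\Phi(v)\quad\text{iff}\quad T'\models\Phi(v).
\end{equation}
Repeating this along the path from the root to $v$ gives $\cl(T_s),v\models\varphi$ iff
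$M,p(v)\models\varphi^\circ$, as required.

\textbf{Case 1.} $\mathsf B,\mathsf 5\notin\Lambda_a$. By \textbf{(h3)}, the letter $\bar
a$ occurs in no $L_b$. So $\cl(T')$ is a generated submodel of $\cl(T_s)$,
and~\eqref{eq:one} follows.

In the remaining cases $a$ is incomparable with all other actions.

\textbf{Case 2.} $\bar a\in L_a$. Reversing an $a$-edge does not change the closure.
Reverse the edge from the root to $u$. The result is $T'$ with one additional $a$-child of
$u$. The subtree of this child is isomorphic to $T_s$, because only one of infinitely many
copies of $T'$ has been removed from it. By~\eqref{eq:sym}, $p(u)$ has an $a$-successor
$s'$ with $\tau(s')=\tau(s)$. By \textbf{(K3)} we may replace the additional subtree by
$T_{s'}$. Since $u$ already has infinitely many $a$-children with that subtree, the
resulting tree is isomorphic to $T'$ by an isomorphism fixing $v$.

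\textbf{Case 3.} $\Lambda_a-\{\mathsf D\}$ is $\{\mathsf 5\}$ or $\{\mathsf 4,\mathsf 5\}$.
Put $X(t)\triangleq\{\tau_a(t'):tR_at'\}$. By~\eqref{eq:euc}, if $t_0R_at_1$, then $X(t_1)$
includes $X(t)$ for every $t$ reachable from $t_0$ in at most two $a$-steps. It follows
that all $a$-successors of one state have the same set $X(\cdot)$, and that
$t_0R_at_1R_at_2$ implies $X(t_1)=X(t_2)$. So $X(t)$ has a single value $X$ on $R_a^+(s)$.
Since also $X(s)\subseteq X$, we have $\tau_a(t)\in X$ for all $t\in R_a^+(s)$.

Let $W$ be the set of nodes reached from the root of $T_s$ by non-empty $a$-paths. Deleting
the edges of these paths divides $T_s$ into parts. The part rooted at $w\in W$ has type
$\tau_a(p(w))\in X$, and the parts rooted at the $a$-children of $w$ realize all types in
$X$. Choose a representative tree for each type in $X$, taking the part that contains $v$
as the representative of its own type. Replace every other part rooted in $W$ by its
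representative. By \textbf{(K3)}, this changes neither side of~\eqref{eq:one}.

Now relate nodes of the two closures if they occupy the same position in parts of the same
type rooted in $W$. This relation links $v$ to $v$, and it is a bisimulation. Indeed, a
closure edge from such a part stays in the part and is determined by it, unless it is an
$a$-edge from the root $w$ of the part. In both closures, the $a$-successors of $w$ lie in
$W$ and include the $a$-children of $w$. So their parts realize exactly the types in $X$.
Bisimulation invariance of $\varphi$ gives~\eqref{eq:one}.
\end{proof}

\begin{lemma}\label{lem:transfer}
For each $\varphi\in\LK$, eventually $\sem\varphi^{U(M)}=p^{-1}\sem\varphi^M$.
\end{lemma}
\begin{proof}
We use induction on $\varphi$. Letters and Boolean connectives are immediate.

Let $\varphi=\Box_b\psi$. By Lemma~\ref{lem:local}, eventually the truth of $\varphi$ at a
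node $v$ depends only on $p(v)$. So it suffices to compare $s$ with the root of $T_s$. If
the root satisfies $\varphi$, then so does $s$, by the induction hypothesis for the
$b$-children of the root.

Conversely, let $M,s\models\Box_b\psi$, and let $v$ be a $b$-successor of the root in
$\cl(T_s)$. By the table defining $L_b$, the path from the root to $v$ consists of $n$
edges with actions $a\le b$, and one of the following holds:
\begin{itemize}
\item $n=1$;
\item $n\ge2$, and $R_b$ is transitive throughout $\cC$;
\item $n=0$, and $R_b$ is reflexive throughout $\cC$;
\item $n=0$, $R_b$ is symmetric and transitive throughout $\cC$, and $s$ has a
$b$-successor.
\end{itemize}
Put into $\Gamma$ those of the formulas $\Box_b\psi\to\Box_a\psi$ and
$\Box_b\psi\to\Box_a\Box_b\psi$ (for $a\le b$), $\Box_b\psi\to\psi$ and
$\Dia_b\top\wedge\Box_b\psi\to\psi$ that are frame formulas. In each case they give
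$M,p(v)\models\psi$, and the induction hypothesis applies.

Let $\varphi=\mu q.\psi$. Let $g$ and $g'$ be the monotone operators that $\psi$ defines,
as a function of $q$, on $M$ and on $U(M)$. Take $\Gamma_\psi$ from the induction
hypothesis. Let $\Gamma$ contain $\Gamma_\psi[\varphi/q]$, $\Gamma_\psi[\varphi^\circ/q]$
and the set given by Lemma~\ref{lem:local} for $\varphi$. For each of the two sets
$W=\sem\varphi^M$ and $W=\sem{\varphi^\circ}^M$, the set $\Gamma_\psi$ is then true
throughout $M[q\mapsto W]$. Hence
\[
g'(p^{-1}W)=p^{-1}g(W).
\]
For the first set, this shows that $p^{-1}\sem\varphi^M$ is a fixed point of $g'$. So it
includes $\sem\varphi^{U(M)}$. For the second set, $p^{-1}W=\sem\varphi^{U(M)}$ is a fixed
point of $g'$. As $p$ is onto, $W$ is a fixed point of $g$. So $\sem\varphi^M\subseteq W$,
which gives the reverse inclusion.
\end{proof}

\begin{proposition}\label{prop:base}
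For a tame profile and $\varphi\in\LK$, $\models\varphi$ implies $\vdash\varphi$.
\end{proposition}
\begin{proof}
Take $\Gamma$ from Lemma~\ref{lem:transfer}, and add $\Dia_a\top$ whenever $\mathsf
D\in\Lambda_a$. If $\Gamma$ is true throughout a finite model $M$, then $U(M)\in\cC$, so
$\varphi$ is true throughout $U(M)$ and hence throughout $M$. Put
$\gamma\triangleq\nu q.(\bigwedge\Gamma\wedge\bigwedge_{a\in A}\Box_aq)$ with $q$ fresh.
Passing to generated submodels, we see that $\gamma\to\varphi$ is true in all finite
models. By \textbf{(K1)}, $\vdash\gamma\to\varphi$. Since $\vdash\bigwedge\Gamma$, the rule
\textbf{NK} and the dual of \textbf{F2} give $\vdash\gamma$.
\end{proof}

We can now remove the quantifiers, including those that have fixed-point variables in
their scope.

\begin{proposition}\label{prop:elim}
Let the profile be hierarchical. For each $\varphi\in\LC$ one can compute $\varphi'\in\LK$
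with $\models\varphi\leftrightarrow\varphi'$. If the profile is tame, then also
$\vdash\varphi\leftrightarrow\varphi'$.
\end{proposition}
\begin{proof}
We use induction on $\varphi$. We maintain that a letter has a positive (negative) free
occurrence in $\varphi'$ only if it has one in $\varphi$. The translation fixes letters and
$\bot$, and commutes with $\neg$, $\wedge$, $\Box_a$ and $\mu q$. In the last case, the
condition on occurrences ensures that $\mu q.\psi'$ is well formed, and \textbf{RE} gives
the equivalence.

For $\varphi=\exists_\sigma\psi$, apply Proposition~\ref{prop:nf} to $\psi'$. This gives a
closed specification $\cS$ with $\models\psi'\leftrightarrow\delta(\cS)$. Put
$\varphi'\triangleq\delta_\sigma(\cS)$. Its literals come from the negation normal form of
$\psi'$ and occur positively, so the condition on occurrences is preserved. The formula
$\varphi\leftrightarrow\varphi'$ follows from $\psi\leftrightarrow\psi'$ and
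$\psi'\leftrightarrow\delta(\cS)$ by \textbf{RE} and \textbf{Red}. It is therefore valid.
If the profile is tame, $\psi'\leftrightarrow\delta(\cS)$ is derivable by
Proposition~\ref{prop:base}, and hence so is $\varphi\leftrightarrow\varphi'$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
For every tame profile, in particular for every multi-modal logic of the cube, and every
$\varphi\in\LC$, $\models\varphi$ implies $\vdash\varphi$.
\end{theorem}
\begin{proof}
The formula $\varphi'$ of Proposition~\ref{prop:elim} is valid. It is derivable by
Proposition~\ref{prop:base}, and $\vdash\varphi\leftrightarrow\varphi'$.
\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
For every hierarchical profile, CCRML$^\mu$ has the same expressive power over $\cC$ as
the modal $\mu$-calculus, and validity is decidable.
\end{theorem}
\begin{proof}
The first assertion follows from Proposition~\ref{prop:elim}. Given $\varphi$, compute a
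closed $\cS$ with $\models\neg\varphi\leftrightarrow\delta(\cS)$ by
Propositions~\ref{prop:elim} and~\ref{prop:nf}. By Lemmas~\ref{lem:down}
and~\ref{lem:up}, $\neg\varphi$ is satisfiable in $\cC$ iff Eve wins from $(*,x)$ for some
$x\in I$. The product of this game with $\cD$ is a finite parity game.
\end{proof}

For formulas without quantifiers, decidability over the cube was proved by Aceto et
al.~\cite{Aceto}.

\section{Undecidability}\label{sec:undec}

In this section all sets $\Lambda_a$ are empty, so the profile is tame iff it satisfies
\textbf{(h1)}. Suppose that \textbf{(h1)} fails. Then there are actions $i,b,c$ with $i<b$
and $i<c$, where $b$ and $c$ are incomparable. A new $i$-successor must be matched both by
a $b$-successor and by a $c$-successor. This lets a formula compare two submodels.

Write $t\sim_ct'$ if $t$ and $t'$ are bisimilar when all actions other than $c$ are
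ignored. For a letter $r$ put
\begin{gather*}
\pi\triangleq(\emptyset,A-\{c\},\emptyset),\qquad
\kappa\triangleq(A-\{b,c\},\emptyset,\emptyset),\\
\Link(b,c)\triangleq\forall_\pi(\Dia_br\to\exists_\pi\exists_\kappa\Dia_ir).
\end{gather*}
Define $\sim_b$ and $\Link(c,b)$ by exchanging $b$ and $c$.

\begin{lemma}\label{lem:link}
For $M\in\cC$, we have $M,s\models\Link(b,c)$ iff for every $t\in R^M_b(s)$ satisfying $r$
there is $t'\in R^M_c(s)$ with $t\sim_ct'$.
\end{lemma}
\begin{proof}
Both $\pi$-refinements and $\kappa$-refinements are bisimulations for $c$ and satisfy
\textbf{(back)} for $b$.

Suppose $M,s\models\Link(b,c)$, and let $t\in R^M_b(s)$ satisfy $r$. Add to $M$ a new state
$s'$ with the valuation of $s$, a $b$-edge to $t$, and $c$-edges to the members of
$R^M_c(s)$. Let $M'$ be the closure. Since $b$ and $c$ are incomparable, $s'$ acquires no
other $b$- or $c$-successors. The identity together with $(s,s')$ is a $\pi$-refinement, so
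$M',s'\models\exists_\pi\exists_\kappa\Dia_ir$. In the witnessing model, the $i$-successor
is both a $b$-successor and a $c$-successor. By \textbf{(back)}, it is $\sim_c$-related to
$t$ and to some $t'\in R^M_c(s)$.

Conversely, assume the condition. Let $M,s\succeq_\pi M',s'$ with $M'\in\cC$, and let $t$
be a $b$-successor of $s'$ satisfying $r$. By \textbf{(back)} for $b$, the condition, and
\textbf{(forth)} for $c$, the state $s'$ has a $c$-successor $t'\sim_ct$. Keep only the
$c$-edges of $M'$. Add a new state $s''$ with the valuation of $s'$, a $b$-edge to $t$, and
$c$-edges to the members of $R_c^{M'}(s')$. The closure $M''$ satisfies
$M',s'\succeq_\pi M'',s''$.

Let $N$ be the closure of $M''$ with an $i$-edge from $s''$ to $t$ added. On the old states,
each relation of $M''$ and $N$ is $R_c^{M'}$ or empty, so $\sim_c$ is a bisimulation there
for all actions. Together with $(s'',s'')$ it is a $\kappa$-refinement from $M''$ to $N$.
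Indeed, the only possibly new $b$- or $c$-edge is the $c$-edge from $s''$ to $t$, and this
is matched by the edge to $t'$. Finally, $N,s''\models\Dia_ir$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let all sets $\Lambda_a$ be empty. If $\{b:a\le b\}$ is a chain for every $a\in A$, then
the system of Table~\ref{tab} is sound and complete, and validity is decidable. Otherwise
validity is $\Pi^1_1$-hard, even for formulas whose quantifiers all have $P=\emptyset$, and
there is no sound and complete recursively enumerable axiomatization.
\end{theorem}
\begin{proof}
The first assertion follows from Section~\ref{sec:ax}. For the second we use the following
problem, which is $\Sigma^1_1$-complete~\cite{Harel}. We are given a finite set of tiles,
binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on it, and a tile $k_0$. The question is
whether some map $f$ from $\mathbb N^2$ to the tiles satisfies
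$(f(n,m),f(n+1,m))\in\mathit{Hor}$ and $(f(n,m),f(n,m+1))\in\mathit{Ver}$ for all $n,m$,
and $f(n,0)=k_0$ for infinitely many $n$.

Take a letter $r_k$ for each tile $k$. For $a\in\{b,c\}$ put
$\beta^a_k\triangleq\Dia_ar_k\wedge\bigwedge_{l\ne k}\neg\Dia_ar_l$. If this formula holds
at a state, we call $k$ its \emph{$a$-tile}. Put
\begin{align*}
\boxplus\varphi&\triangleq\nu q.\bigl(\varphi\wedge\Box_b(r\to q)\wedge\Box_c(r\to q)\bigr),\\
\Strip(b,c)&\triangleq\boxplus\Bigl(\bigvee_{(k,l)\in\mathit{Ver}}(\beta^b_k\wedge\beta^c_l)
\wedge\bigwedge_k\Bigl(\beta^b_k\to\Box_b\bigl(r\to\bigvee_{l:(k,l)\in\mathit{Hor}}
\beta^b_l\bigr)\Bigr)\Bigr),
\end{align*}
and define $\Strip(c,b)$ by exchanging $b$ and $c$. Let $\xi$ be the conjunction of
\begin{gather*}
\boxplus(\Link(b,c)\wedge\Link(c,b)),\\
\Box_b(r\to\Strip(b,c)),\qquad\Box_c(r\to\Strip(c,b)),\\
\Dia_b\,\nu q.\mu q'.\bigl(r\wedge((\beta^b_{k_0}\wedge\Dia_bq)\vee\Dia_bq')\bigr).
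\end{gather*}
We show that $\xi$ is satisfiable in $\cC$ iff a tiling exists.

Let $f$ be a tiling. Take a root $s$, states $v_{n,m}$ satisfying only $r$, and for each
tile $k$ a leaf satisfying only $r_k$. Join $v_{n,m}$ to $v_{n+1,m}$ by both a $b$-edge and
a $c$-edge. For even $m$, add a $b$-edge from $s$ to $v_{0,m}$, a $b$-edge from $v_{n,m}$ to
the leaf of $f(n,m)$, and a $c$-edge from $v_{n,m}$ to the leaf of $f(n,m+1)$. For odd $m$,
do the same with $b$ and $c$ exchanged. Take the closure, which leaves $R_b$ and $R_c$
unchanged.

Then $v_{0,m}\sim_cv_{0,m+1}$ for even $m$, and $v_{0,m}\sim_bv_{0,m+1}$ for odd $m$. By
Lemma~\ref{lem:link}, both $\Link$ formulas hold at every state. This remains so when $q$ is
given the same value at all states, so the set of all states witnesses the first conjunct.
The other conjuncts hold at $s$ because $f$ is a tiling.

Conversely, let $M,s\models\xi$. By the first conjunct we may reinterpret $q$ so that both
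$\Link$ formulas hold at $s$ and at all states reached from $s$ by $b$- and $c$-edges
through $r$-states. The other conjuncts belong to $\LK$ and do not contain $q$ free, so they
remain true. For $a\in\{b,c\}$, an \emph{$a$-ray} is a sequence $t_0,t_1,\dots$ of
$r$-states with $sR_at_0R_at_1\cdots$.

For every $b$-ray $(t_n)$ there is a $c$-ray $(t'_n)$ with $t_n\sim_ct'_n$ for all $n$.
Indeed, Lemma~\ref{lem:link} at $s$ gives $t'_0$. At $t_n$ it gives a $c$-successor that is
$\sim_c$-related to $t_{n+1}$. Since $t_n\sim_ct'_n$, the state $t'_n$ has such a successor
as well, and we take it as $t'_{n+1}$. The two rays carry the same $c$-tiles. The same
statement holds with $b$ and $c$ exchanged.

The last conjunct gives a $b$-ray $\rho_0$ on which the $b$-tile $k_0$ occurs infinitely
often. Applying the previous paragraph repeatedly gives rays $\rho_1,\rho_2,\dots$,
alternately along $c$ and $b$. Let $f(n,m)$ be the $b$-tile of the $n$-th state of $\rho_m$
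if $m$ is even, and its $c$-tile if $m$ is odd. The other tile of this state is then
$f(n,m+1)$. The $\Strip$ formulas give the horizontal and vertical constraints, so $f$ is a
tiling.
\end{proof}

\section{Discussion}\label{sec:disc}

Conditions from the modal cube on individual actions never prevent the elimination or
axiomatization of CC-refinement quantifiers. By contrast, the two inclusions $R_i\subseteq
R_b$ and $R_i\subseteq R_c$ on three otherwise unconstrained actions already make validity
$\Pi^1_1$-hard.

Condition \textbf{(h3)} was used only to derive valid formulas without quantifiers. For
hierarchical profiles that violate it, such as KD45 belief contained in S5 knowledge, we
have proved soundness, quantifier elimination and decidability. We have not proved that
Table~\ref{tab} is complete for them. By the proof of Proposition~\ref{prop:elim}, this
would follow from completeness for $\LK$. We have also not classified the profiles that
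violate \textbf{(h2)}.

Finally, our derivations may use fixed points even when the conclusion has none. Over
transitive models the refinement quantifier goes beyond basic modal logic~\cite{TBA}, so a
reduction to that logic is impossible. The problem of finding a natural system for this
class that stays within the fixed-point-free language is not settled here.

\end{document}
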